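# Convexity Conditions for Deterministic Leave-One-Out Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is uniform leave-one-out (LOO) stable if deleting any training point barely changes its loss on that point. Ross and Bagnell showed that this property gives regularized risk minimizers no regret, and their deterministic examples all come from convex problems. We ask whether stability itself forces convexity. For losses that are real-analytic in the data, we show that it does: a deterministic uniform-LOO stable algorithm can nearly minimize the empirical risk of every dataset if and only if every mixture of hypotheses is dominated by a single hypothesis. This is also equivalent to deterministic online learnability. As a consequence, a stable algorithm for the top principal component in $\mathbb R^d$ must randomize over $d$ directions. For linear losses whose data space surrounds the origin, we find the exact boundary: stability forces convexity if and only if the data space cannot be covered by finitely many hyperplanes through the origin. We also give a classification problem with a deterministic uniform-LOO stable learner on which every deterministic algorithm has linear regret.

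## 1 Introduction

We work in the general setting of learning, with a hypothesis space $\mathcal H$, a data space $\mathcal Z$ and a loss $f:\mathcal H\times\mathcal Z\to\mathbb R$. A batch algorithm $\mathbf A$ can be run online by playing $\mathbf A(S_{i-1})$ against $z_i$, where $S_i=(z_1,\dots,z_i)$. Its regret is then

$$R_m=\sum_{i=1}^m f(\mathbf A(S_{i-1}),z_i)-\min_{h\in\mathcal H}\sum_{i=1}^m f(h,z_i).$$

Ross and Bagnell (2011) bound this quantity through uniform-LOO stability. They obtain stable algorithms in two ways: by assuming that the problem is convex, or by randomizing, which makes it convex. They also revisit a problem with two hypotheses (Kutin and Niyogi, 2002; Shalev-Shwartz et al., 2009) on which no deterministic algorithm can be stable and fit every dataset.

That example fails because its two hypotheses have nothing between them. It leaves open what happens on a sphere or a set of sparse vectors, where an algorithm can move gradually. We therefore ask: *if a deterministic stable algorithm fits every dataset, must the problem be convex?*

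For uniform stability (Bousquet and Elisseeff, 2002), a direct fixed point argument gives a positive answer. Uniform-LOO stability is harder to use, because it constrains only one loss value at each step. When $z$ is added, the output may jump anywhere on a level set of $f(\cdot,z)$. We show that such jumps can carry an algorithm across holes in $\mathcal H$, and that whether they can depends on the geometry of the data space. They cannot for analytic losses (Theorem 2). For linear losses, they can exactly when the data lie on finitely many hyperplanes (Theorem 3). The main step is to show that stability makes the output nearly a low-degree polynomial of the bits that record which points were added.

Shalev-Shwartz et al. (2010) characterize batch learnability by stable algorithms that fit every dataset, but those algorithms may randomize. Saha et al. (2012) relate regret to the movement of successive iterates, a condition that does not concern deletion of earlier points. Fixed point arguments have been used to derive convexity from continuity of nearest-point maps (Klee, 1961) and to limit replicability (Chase et al., 2023). To our knowledge, convexity has not previously been derived from LOO stability.

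We first review the definitions and the case of uniform stability. We then state the main results, develop the tools, and treat linear and analytic losses in turn. We end with stable algorithms for non-convex problems and some open questions.

## 2 Stability and Convexity in the General Setting

Throughout, $\mathcal H$ and $\mathcal Z$ are compact metric spaces and $f$ is continuous. Except for linear losses, we normalize $f$ to take values in $[0,1]$. Datasets are finite sequences, and $S^{\setminus i}$ is $S$ with $z_i$ deleted. **Algorithms are deterministic unless stated otherwise**, and need not be symmetric. A rate is a non-increasing sequence tending to zero.

**Definition 1.** An algorithm $\mathbf A$ is an **always AERM** (always asymptotic empirical risk minimizer) if, for some rate $\epsilon_{\rm erm}$ and every dataset $S$ of size $m$,

$$\frac1m\sum_{i=1}^m f(\mathbf A(S),z_i)-\min_{h\in\mathcal H}\frac1m\sum_{i=1}^m f(h,z_i)\le\epsilon_{\rm erm}(m).$$

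It is a **regularized ERM (RERM)** if it minimizes $\sum_{i=1}^m f(h,z_i)+\sum_{i=0}^m r_i(h)$ for fixed bounded functions $r_i$ whose oscillations tend to zero.

**Definition 2.** Consider, for some rate $\epsilon$ and all datasets $S$ of size $m$, the inequality

$$|f(\mathbf A(S^{\setminus i}),z)-f(\mathbf A(S),z)|\le\epsilon(m).$$

The algorithm is **uniformly stable** if this holds for all $i$ and $z$. It is **uniform-LOO stable** if this holds for all $i$ with $z=z_i$, and **online stable** if it holds for $i=m$ and $z=z_m$.

An algorithm has **no regret** if $R_m/m$ is bounded above by a rate on all sequences. Ross and Bagnell (2011) show that every RERM is an always AERM and that every online stable RERM has no regret.

We need a notion of convexity that does not depend on how $\mathcal H$ is parametrized. A *mixture* is a finite convex combination $q$ of the functions $f(h,\cdot)$.

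**Definition 3** (Fan, 1953). A problem is **convex-like** if for every mixture $q$ there is $h\in\mathcal H$ with $f(h,z)\le q(z)$ for all $z$.

By compactness, it suffices to find, for each $\delta>0$, an $h$ with $f(h,\cdot)\le q+\delta$. The following baseline is assembled from standard arguments.

**Proposition 1.** *The following are equivalent:*

- *(a) The problem is convex-like.*
- *(b) There is a uniformly stable RERM.*
- *(c) There is a no-regret algorithm.*
- *(d) There is a uniformly stable always AERM.*

**Proof.** Assume (a). Let $\mu$ be a probability measure with full support on $\mathcal Z$, and set

$$\Phi_S(q)=\sum_{i=1}^m q(z_i)+\sqrt{m+1}\,\|q\|_{L^2(\mu)}^2.$$

Minimizing $\Phi_S(f(h,\cdot))$ over $h$ defines a RERM. Let $Q\subset C(\mathcal Z)$ be the closure of the set of mixtures, which is compact and convex. Each element of $Q$ is at least some $f(h,\cdot)$ pointwise, and $\Phi_S$ is monotone on nonnegative functions. The RERM therefore minimizes $\Phi_S$ over all of $Q$.

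If $q$ and $q'$ are its loss functions on $S$ and $S^{\setminus i}$, strong convexity gives

$$\sqrt{m+1}\,\|q-q'\|_{L^2(\mu)}^2\le\Phi_S(q')-\Phi_S(q)\le2.$$

The second inequality holds because $0\le\Phi_S-\Phi_{S^{\setminus i}}\le2$. On the compact set $Q$, the $L^2(\mu)$ and supremum metrics are uniformly equivalent. This proves (b).

The results of Ross and Bagnell give (b)⇒(c) and (b)⇒(d). If (a) fails, there are a mixture $q$ and $\gamma>0$ such that every $h$ has a point $z$ with $f(h,z)\ge q(z)+\gamma$. An adversary playing these points forces $R_m\ge\gamma m$, so (c)⇒(a). We prove (d)⇒(a) at the end of Section 3.1. ∎

## 3 Necessary Convexity Conditions for LOO Stability

**Definition 4.** A problem is **analytic** if $\mathcal Z$ is the closure of a bounded connected open set $\Omega$ in a Euclidean space, and $z\mapsto f(\cdot,z)$ is a real-analytic map from $\Omega$ to $C(\mathcal H)$.

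The second condition holds whenever $\mathcal H$ is a compact subset of a Euclidean space and $f$ is real-analytic near $\mathcal H\times\mathcal Z$. Examples include principal components, sparse least squares, and least squares with bounded tanh networks. We now state our main results.

**Theorem 2.** *An analytic problem has a uniform-LOO stable always AERM if and only if it is convex-like.*

By Proposition 1, such an algorithm exists exactly when a deterministic no-regret algorithm does.

For the second result, let $f(h,z)=\langle h,z\rangle$ on $\mathbb R^d$, and suppose that $0$ is interior to $\operatorname{conv}\mathcal Z$. Then $\langle h-h',z\rangle\le0$ on $\mathcal Z$ forces $h=h'$. The problem is thus convex-like exactly when $\mathcal H$ is convex.

**Theorem 3.** *Let $\mathcal Z\subset\mathbb R^d$ be compact, with $0$ interior to its convex hull, and let the loss be linear. The following are equivalent:*

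1. *Every compact $\mathcal H\subset\mathbb R^d$ that has a uniform-LOO stable always AERM is convex.*
2. *$\mathcal Z$ is not contained in a finite union of hyperplanes through the origin.*

Theorem 2 also limits how little a randomized algorithm can randomize. As in Ross and Bagnell (2011), such an algorithm outputs a distribution on $\mathcal H$, and the definitions are applied to its expected loss.

**Corollary 4.** *Let $\mathcal H$ be the unit sphere and $\mathcal Z$ the unit ball of $\mathbb R^d$, with $f(h,z)=1-\langle h,z\rangle^2$. There is a uniform-LOO stable always AERM whose outputs are distributions on at most $k$ hypotheses if and only if $k\ge d$.*

**Proof.** Regard $k$ unit vectors and their weights as one hypothesis. This gives an analytic problem whose losses are $1-z^\top Wz$, for positive semidefinite $W$ of trace one and rank at most $k$. If $k\ge d$, these matrices form a convex set. If $k<d$, none satisfies $W\succeq I/d$, so the problem is not convex-like. Apply Theorem 2. ∎

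Mixtures of $d$ eigenvectors are already used in online PCA (Warmuth and Kuzmin, 2008). The new statement is that LOO stability needs that many.

### 3.1 Detailed Analysis

Fix an algorithm $\mathbf A$ and points $z_1,\dots,z_n$. For $a\in\mathbb N^n$, let $h_a$ be the output on the dataset consisting of $a_1$ copies of $z_1$, followed by $a_2$ copies of $z_2$, and so on. Write $|a|=\sum_i a_i$.

We extend to fractional counts $x\in\mathbb R_+^n$ by rounding the coordinates independently:

$$\Pr\nolimits_x(a)=\prod_i(1-|x_i-a_i|)_+.$$

For a function $g$ of $a$, its $i$th *influence* is

$$\operatorname{Inf}_i^x(g)=\mathbb E_x[\operatorname{Var}_{a_i}g].$$

Expectations and influences are continuous in $x$, and $\operatorname{Inf}_i^x(g)=0$ whenever $x_i$ is an integer. The Efron–Stein inequality states that $\operatorname{Var}_x g\le\sum_i\operatorname{Inf}_i^x(g)$.

Fix also a mixture $q$, and define the excess losses

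$$e_i(x)=\mathbb E_x f(h_a,z_i)-q(z_i).$$

Our plan is to find an $x$ at which no excess is much above zero and the rounding has little effect. Some actual output $h_a$ is then nearly as good as $q$. The first two lemmas express our assumptions on $\mathbf A$ in this notation.

**Lemma 5.** *If $\mathbf A$ is an always AERM, then $\langle e(x),x\rangle\le o(|x|)$ as $|x|\to\infty$.*

**Proof.** The best hypothesis on a dataset is at least as good as $q$, so

$$\sum_i a_i\big(f(h_a,z_i)-q(z_i)\big)\le|a|\,\epsilon_{\rm erm}(|a|).$$

Replacing the coefficients $a_i$ by $x_i$ costs $O(n)$. Take expectations. ∎

Let $\Delta_i$ be the forward difference in $a_i$, and let $\Delta_T=\prod_{i\in T}\Delta_i$.

**Lemma 6.** *Let $\mathbf A$ be uniform-LOO stable. If $\Lambda\in C(\mathcal H)$ is within $\xi$, in supremum norm, of a linear combination of $\{f(\cdot,z_i):i\in T\}$, then*

$$\limsup_{|a|\to\infty}|\Delta_T\Lambda(h_a)|\le2^{|T|}\xi.$$

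**Proof.** Reducing $a_i$ by one deletes a copy of $z_i$, so $\Delta_i f(h_a,z_i)\to0$. Differences commute, and therefore $\Delta_T f(h_a,z_i)\to0$ for each $i\in T$. The approximation error contributes at most $2^{|T|}\xi$. ∎

Thus, if every $D$ of the losses determine $\Lambda$, then $\Lambda(h_a)$ is nearly a polynomial of degree less than $D$ on each unit cube far from the origin. Bounded low-degree polynomials have strongly constrained influences (Dinur et al., 2007; Bačkurs and Bavarian, 2014; Filmus et al., 2016). The next lemma adapts those arguments to all product measures.

**Lemma 7.** *For every $D$ there is a constant $C(D)$ with the following property. Suppose that $g:\{0,1\}^k\to[-2,2]$ satisfies $|\Delta_Tg|\le1/(k4^k)$ whenever $|T|=D$. Then, under every product measure,*

$$\sum_{i=1}^k\sqrt{\operatorname{Inf}_i(g)}\le C(D).$$

**Proof.** Expand $g(\omega)=\sum_T\Delta_Tg(0)\prod_{i\in T}\omega_i$. Each coefficient with $|T|\ge D$ has magnitude at most $1/(k2^k)$, so these terms sum to a function bounded by $1/k$. Since $\sqrt{\operatorname{Inf}_i}$ is a seminorm bounded by the supremum norm, they contribute at most $1$ in total.

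Let $P$ be the remaining multilinear polynomial. It has degree less than $D$, and $|P|\le3$ on $[0,1]^k$. We use twice that all norms on univariate polynomials of degree less than $D$ are equivalent. First, restricting $P$ to lines through the center of the cube gives $|P|\le C'(D)$ on $[-2,3]^k$. Second, for $y\in[-1,2]^k$, restricting it to the line through $y$ in the direction $(\operatorname{sign}\partial_iP(y))_i$ gives

$$\sum_i|\partial_iP(y)|\le C''(D).$$

Let $p_i=\mathbb E\omega_i$, and put $y_i=p_i+\sigma_i\sqrt{p_i(1-p_i)}$ for independent uniform signs $\sigma_i$. The variables $y_i$ and $\omega_i$ have the same first two moments. By multilinearity,

$$\operatorname{Inf}_i(P)=p_i(1-p_i)\,\mathbb E(\partial_iP(\omega))^2\le\mathbb E(\partial_iP(y))^2.$$

A polynomial $G$ of degree at most $D$ in uniform signs satisfies $\|G\|_2\le e^D\|G\|_1$ (O'Donnell, 2014, Theorem 9.22). Hence $\sum_i\sqrt{\operatorname{Inf}_i(P)}\le e^DC''(D)$. ∎

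Only boundedly many data points can therefore be influential at once. The next lemma shows that if any such set of points can be avoided, there is an equilibrium at which none is influential.

**Lemma 8.** *Let $X\subset\mathbb R_+^n$ be nonempty, compact and convex. Let $e:X\to\mathbb R^n$ and $s:X\to\mathbb R_+^n$ be continuous, with $s_i(x)=0$ whenever $x_i=0$. Fix thresholds $\tau_i>0$, and suppose that for every $y\in X$ the set*

$$X(y)=\{x'\in X:\ x'_i=0\text{ whenever }s_i(y)>\tau_i\}$$

*is nonempty. Then there are $x,y\in X$ such that $s_i(x)\le\tau_i$ for all $i$, and*

$$\langle e(x),x'\rangle\le\langle e(x),x\rangle\qquad\text{for all }x'\in X(y).$$

**Proof.** For $M\in\mathbb N$, let $F_i^M(x)=e_i(x)-M(s_i(x)-\tau_i)_+$. By Brouwer's theorem, the map sending $x$ to the Euclidean projection of $x+F^M(x)$ onto $X$ has a fixed point $x^M$. It satisfies $\langle F^M(x^M),x'-x^M\rangle\le0$ for every $x'\in X$.

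Pass to a subsequence along which $x^M\to x$ and the set $\{i:s_i(x^M)>\tau_i\}$ is constant. Let $y$ be any term of this subsequence. For $x'\in X(y)$, the inequality becomes

$$\langle e(x^M),x'-x^M\rangle+M\sum_i x_i^M\big(s_i(x^M)-\tau_i\big)_+\le0.$$

The second term is nonnegative, which gives the claimed inequality in the limit. The first term is bounded, so dividing by $M$ gives $x_i(s_i(x)-\tau_i)_+=0$ for each $i$. Thus $s_i(x)\le\tau_i$ if $x_i>0$, and $s_i(x)=0$ otherwise. ∎

We can now finish Proposition 1. Call a finite subset of $\mathcal Z$ a *$\delta$-net* if every $z$ has a point $z'$ in it with $\sup_h|f(h,z)-f(h,z')|\le\delta$.

**Proof of (d)⇒(a).** Take $z_1,\dots,z_n$ to be a $\delta$-net. Apply Lemma 8 with $s=0$ and $X=\{x\ge0:|x|=m\}$. Together with Lemma 5, it gives $\max_i e_i(x)\le o(1)$ as $m\to\infty$. By uniform stability, all roundings of $x$ have losses within $o(1)$ of their mean. Hence $f(h_a,\cdot)\le q+2\delta+o(1)$. ∎

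## 4 Linear Losses

We prove that (2) implies (1) in Theorem 3. The converse is in Section 6.1.

**Proof.** Rescale $\mathcal H$ and $\mathcal Z$ into the unit ball. Let $\mathbf A$ be a uniform-LOO stable always AERM, and fix $q\in\operatorname{conv}\mathcal H$ and $\delta>0$. Set

$$C=d\,C(d),\qquad\tau=\delta^2/C,\qquad k=\lceil C/\tau\rceil,\qquad N=d(k+d).$$

*Choosing the data.* By (2), we can greedily choose an infinite sequence in $\mathcal Z$ of which every $d$ terms are linearly independent. Some linear functional $\ell$ is positive on infinitely many terms. Let $z_1,\dots,z_N$ be $N$ of these.

The centerpoint theorem states that $N$ points in $\mathbb R^{d-1}$ admit a point $c$ such that every closed half-space containing $c$ contains at least $N/d$ of them (Matoušek, 2002). Apply it to the points $z_i/\ell(z_i)$ in the affine hyperplane $\{\ell=1\}$.

For every $R\subset[N]$ with $|R|\le k$, the resulting $c$ is interior to the cone generated by $\{z_i:i\in[N]\setminus R\}$. Otherwise, some nonzero linear functional $\psi$ would satisfy $\psi(c)\ge0\ge\psi(z_i)$ for all these $i$. At least $k+d$ of the $N$ points have $\psi(z_i)\ge0$. Then $\psi$ would vanish on $d$ independent points, which is impossible.

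Since $0$ is interior to $\operatorname{conv}\mathcal Z$, we can write $-c=\sum_{i=N+1}^n b_iz_i$ with $b_i>0$ and $z_i\in\mathcal Z$. Let

$$X=[0,Bm]^N\times\{(\lceil mb_i\rceil)_{i>N}\}.$$

For suitable constants $B,\rho>0$ and all large $m$, the interior property gives

$$\Big\{\sum_i x'_iz_i:\ x'\in X,\ x'_i=0\text{ for }i\in R\Big\}\supset\{v:\|v\|\le\rho m\}\tag{1}$$

for every $R$ as above. Also $|x|=\Theta(m)$ throughout $X$, because $c\ne0$.

*Finding an output near $q$.* Write $h^{(l)}$ for the $l$th coordinate of $h$, and put

$$s_i(x)^2=\sum_{l=1}^d\operatorname{Inf}_i^x\big(h_a^{(l)}\big).$$

This vanishes for $i>N$, since those counts are integers. Each function $h\mapsto h^{(l)}$ is a linear combination of any $d$ of the first $N$ losses. For large $m$, Lemmas 6 and 7 therefore give $\sum_i s_i(x)\le C$ throughout $X$. In particular, at most $k$ indices have $s_i(x)>\tau$.

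Apply Lemma 8 with all thresholds equal to $\tau$, and let $\bar h=\mathbb E_xh_a$ at the resulting point. Here $e_i(x)=\langle\bar h-q,z_i\rangle$. By (1) and Lemma 5,

$$\rho m\,\|\bar h-q\|\le\langle e(x),x\rangle\le o(m).$$

By Efron–Stein,

$$\mathbb E_x\|h_a-\bar h\|^2\le\sum_i s_i(x)^2\le\tau C=\delta^2.$$

Some output $h_a$ is thus within $\delta+o(1)$ of $q$. Since $\delta$ is arbitrary and $\mathcal H$ is closed, $q\in\mathcal H$. ∎

## 5 Analytic Losses

The losses of an analytic problem may span an infinite-dimensional space, so no fixed number of them need determine the rest. We use tight clusters of data points instead. A fixed number of points in a cluster determine a Taylor polynomial, whose coefficients approximately determine losses elsewhere.

**Lemma 9.** *In an analytic problem, fix $y,y_1,\dots,y_p\in\Omega$ and $\eta>0$. There are an integer $D$ and functions $\Lambda_1,\dots,\Lambda_p\in C(\mathcal H)$ such that:*

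1. *$\|\Lambda_l-f(\cdot,y_l)\|_\infty\le\eta$ for each $l$.*
2. *For every $k$ and $\xi>0$, there are $k$ points, arbitrarily close to $y$, such that each $\Lambda_l$ is within $\xi$ of the span of the losses at any $D$ of them.*

**Proof.** Let $F_\alpha\in C(\mathcal H)$ be the Taylor coefficients of $z\mapsto f(\cdot,z)$ at $y$. Suppose a continuous linear functional $\nu$ annihilates all of them. The analytic function $z\mapsto\nu(f(\cdot,z))$ then vanishes near $y$, and hence on the connected set $\Omega$. By Hahn–Banach, each $f(\cdot,y_l)$ is in the closed span of the $F_\alpha$. We can therefore choose $J$ and $\Lambda_l\in\operatorname{span}\{F_\alpha:|\alpha|\le J\}$ satisfying the first property.

Let $D$ be the number of monomials of degree at most $J$. Choose $w_1,\dots,w_k$ so that the matrix $(w_i^\alpha)_{i\in T,|\alpha|\le J}$ is invertible whenever $|T|=D$. A generic choice works, since each determinant is a nonzero polynomial. As $t\to0$,

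$$f(\cdot,y+tw_i)=\sum_{|\alpha|\le J}w_i^\alpha\,t^{|\alpha|}F_\alpha+O(t^{J+1})$$

in $C(\mathcal H)$. Inverting the matrix and dividing by $t^{|\alpha|}$ shows that $F_\alpha$ is within $O(t)$ of the span of the losses indexed by $T$. Take $t$ small. ∎

Lemma 9 bounds the degree in each cluster separately. The rounding in one cluster could still decide which point of another is influential. We handle this by making each cluster much larger than the previous ones and averaging over the later ones.

**Proof of Theorem 2.** Sufficiency follows from Proposition 1. For necessity, let $\mathbf A$ be a uniform-LOO stable always AERM. Fix a mixture $q$, a number $\delta\in(0,1)$ and a $\delta$-net $y_1,\dots,y_p\in\Omega$. Put $\eta=\delta/p$.

*Choosing the data.* For each $j\in[p]$, apply Lemma 9 at $y=y_j$ to obtain $D_j$ and $\Lambda_{j,1},\dots,\Lambda_{j,p}$. Define successively

$$C_j=p\,2^{k_1+\dots+k_{j-1}}C(D_j),\qquad\tau_j=\eta^2/C_j,\qquad k_j=D_j+\lceil C_j/\tau_j\rceil.$$

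Choose a cluster $\{z_i:i\in G_j\}$ of $k_j$ points as in Lemma 9, with

$$\|f(\cdot,z_i)-f(\cdot,y_j)\|_\infty\le\delta,\qquad 2^{D_j}\xi<\frac1{k_j4^{k_j}}.$$

The index sets $G_j$ are disjoint. Let $X=\{x\ge0:|x|=m\}$, with $m$ large.

*Bounding the influences.* Let $\mathbb E_{>j}$ average over the rounding in the clusters after $G_j$. For $i\in G_j$, put

$$s_i(x)^2=\sum_{l=1}^p\operatorname{Inf}_i^x\big(\mathbb E_{>j}\Lambda_{j,l}(h_a)\big).$$

This is continuous in $x$ and vanishes when $x_i=0$.

Fix $l$ and one of the at most $2^{k_1+\dots+k_{j-1}}$ roundings of the earlier clusters. As a function of the rounding bits of $G_j$, the quantity $\mathbb E_{>j}\Lambda_{j,l}(h_a)$ satisfies the hypotheses of Lemma 7. This follows from Lemma 6, since averaging preserves bounds on differences. Summing over these choices and using subadditivity of the square root gives

$$\sum_{i\in G_j}s_i(x)\le C_j\qquad(x\in X).\tag{2}$$

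At every point of $X$, each cluster therefore contains an index with $s_i\le\tau_j$.

*Bounding the mean.* Apply Lemma 8 with threshold $\tau_j$ on $G_j$, obtaining $x$ and a set $X(y)$. For each $j$, this set contains a vertex of $X$ indexed by some $i\in G_j$. Lemma 5 gives $m\,e_i(x)\le\langle e(x),x\rangle\le o(m)$. Moving from $z_i$ to $y_j$ costs at most $2\delta$, so for large $m$,

$$\mathbb E_xf(h_a,y_j)\le q(y_j)+3\delta\qquad(j\in[p]).\tag{3}$$

*Bounding the variance.* By (2) and Lemma 8, $\sum_{i\in G_j}s_i(x)^2\le\tau_jC_j=\eta^2$. Let $\Pi_j=\mathbb E_{>j}-\mathbb E_{>j-1}$. These operators are orthogonal projections in $L^2(\Pr_x)$, and $\operatorname{Var}_xg=\sum_j\|\Pi_jg\|_2^2$. Efron–Stein, applied within $G_j$, gives

$$\sum_l\|\Pi_j\Lambda_{j,l}(h_a)\|_2^2\le\sum_{i\in G_j}s_i(x)^2\le\eta^2.$$

Since $\Lambda_{j,l}$ is within $\eta$ of $f(\cdot,y_l)$,

$$\sum_l\operatorname{Var}_xf(h_a,y_l)\le\sum_j(2\eta^2+2p\eta^2)\le4\delta^2.$$

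Some rounding $a$ thus has all $p$ losses within $2\delta$ of their means. By (3) and the net property, $f(h_a,\cdot)\le q+7\delta$ on $\mathcal Z$. The problem is convex-like. ∎

## 6 Is Convexity Always Necessary?

We now show that the assumptions above are needed. The first example uses the modular strategy for guessing hat colors, in which exactly one player guesses correctly (see Butler et al., 2008). Aggarwal et al. (2005) used hat guessing for a related purpose, the derandomization of auctions.

**Example 6.1.** *There is a problem with a symmetric uniform-LOO stable always AERM, both rates being $O(m^{-1/3})$, on which every deterministic algorithm can be forced to have regret at least $m/2$.*

**Proof.** Fix $d\ge2$. Let $\mathcal Z=[d]\times\{0,1\}$ and $f(h,(j,y))=|h_j-y|$. Let $\mathcal H$ be the union of the edges of $[0,1]^d$, so that a hypothesis has at most one fractional coordinate. Every hypothesis has loss $1$ at some data point. One of the two constant classifiers has total loss at most $m/2$, which proves the regret bound.

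In a dataset of size $m$, let $m_j$ count the examples with instance $j$. Let $L_j$ be the number of ones minus the number of zeros among their labels. Give instance $j$ the color

$$c_j=\Big\lfloor\log_2\max\big\{1,\ L_j/(1+m_j)^{1/3}\big\}\Big\rfloor.$$

Let its guess $\ell_j$ be the least integer satisfying

$$2^{\ell_j}\ge(1+m-m_j)^{1/3},\qquad\ell_j+\sum_{i\ne j}c_i\equiv j\pmod d.$$

Set $w_j=2^{\ell_j}(1+m_j)^{1/3}$, and let $h_j$ be $L_j/w_j-1$ clipped to $[0,1]$.

If $h_j$ is fractional, then $c_j=\ell_j$, so $\sum_i c_i\equiv j\pmod d$. This holds for only one $j$, and hence $h\in\mathcal H$. Moreover,

$$(1+m)^{1/3}\le w_j\le2^d(1+m)^{2/3}.$$

Coordinate $j$ is optimal unless $0<L_j<2w_j$, in which case its excess loss is at most $2w_j$. This gives the AERM rate.

Finally, add an example with instance $j$. The guess $\ell_j$ is unchanged. Updating $L_j$ changes $h_j$ by at most $1/w_j$. Updating $w_j$ multiplies it by at most $1+1/(1+m_j)$, which changes $h_j$ by at most $2/(1+m_j)$. This second change is zero unless the new $L_j$ exceeds $w_j$, and then $1+m_j>w_j$. The total change is at most $3/w_j$, which gives the stability rate. ∎

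Viewed as a randomized classifier, this algorithm mixes only two labelings, whatever $d$ is. By Proposition 1, uniform stability requires mixtures of $d+1$ labelings, since smaller mixtures do not fill the cube.

The next example shows that online stability cannot replace uniform-LOO stability in Theorem 2.

**Example 6.2.** *There is an analytic problem that is not convex-like but has an online stable always AERM.*

**Proof.** Take linear losses with $\mathcal H$ the unit circle and $\mathcal Z$ the unit disc. Let $L_t=\sum_{i\le t}z_i$. On receiving $z_t$, rotate the hypothesis toward $-L_t/\|L_t\|$ through the angle $t^{-1/2}$, stopping if it arrives. Stay in place if $L_t=0$. This is online stable.

If $\|L_m\|<11\sqrt m$, the total excess loss of the final hypothesis is at most $22\sqrt m$. Otherwise $\|L_t\|\ge4\sqrt m$ throughout the last $\lfloor7\sqrt m\rfloor$ steps, so the target turns by at most $1/(2\sqrt m)$ per step. The angular distance to it falls by at least $1/(2\sqrt m)$ per step until it is zero, and then stays zero. The final hypothesis is therefore optimal. ∎

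### 6.1 Data on Finitely Many Hyperplanes

The following result completes Theorem 3.

**Proposition 10.** *Suppose that the loss is linear and that $\mathcal Z$ lies on finitely many hyperplanes through the origin. For some $r\in(0,1)$, the shell $\mathcal H=\{h:r\le\|h\|\le1\}$ has a symmetric uniform-LOO stable always AERM.*

When a data point arrives, a jump normal to its hyperplane does not change its loss. We use these jumps to keep the first coordinate of an auxiliary vector away from zero. Additional terms preserve this gap while the algorithm slows down as $m$ grows.

**Proof.** Scale $\mathcal Z$ into the unit ball, and write $\mathcal Z\subset\bigcup_{j=1}^n\nu_j^\perp$. After rotating coordinates and rescaling the normals, each $\nu_j$ has first coordinate $1$. Assign each $z$ a fixed type $j$ with $z\perp\nu_j$.

*Constants.* Fix an irrational $c$. For integers $|k|\le n$, the sets $\{\kappa\in\mathbb R/\mathbb Z:k\kappa+c\in\mathbb Z\}$ are finite and pairwise disjoint, and none contains $0$. Hence there are $\eta\in(0,1)$ and a Lipschitz, $1$-periodic function $\theta:\mathbb R\to[-n,n]$ with $\theta(0)=0$ and

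$$\theta(\kappa)=k\quad\text{whenever }|k|\le n\text{ and }\operatorname{dist}(k\kappa+c,\mathbb Z)\le\eta.$$

Fix an integer $P\ge2n^2/\eta$, and let $B=|c|+2\sum_j\|\nu_j\|$ and $v=(1,0,\dots,0)$.

*The algorithm.* Consider a dataset of size $m\in[2^K,2^{K+1}]$. Let $m_j$ be the number of its points of type $j$, and $L_j$ their sum. Put

$$\kappa=K-1+\frac m{2^K},\qquad V_j=\frac{L_j}{\ln(e+m_j)},\qquad b_j=\frac{\lfloor Pm_j/2^K\rfloor}{P}-\frac{m_j}{2^K}.$$

Let $\sigma(t)=\operatorname{sign}(t)(|t|-\kappa)_+$, applied coordinatewise to vectors. Define

$$U=\sum_j\sigma(V_j),\qquad t_j=\sigma\big(\lfloor V_j^{(1)}\rfloor\big)-\sigma\big(V_j^{(1)}\big)+\theta(\kappa)b_j,$$

$$Y=U+cv+\sum_jt_j\nu_j,\qquad\mathbf A(S)=-\frac{Y}{\|U\|+B}.$$

At powers of two, both choices of $K$ give the same output, because $\kappa$ is the same integer and $\theta(\kappa)=0$. On the empty dataset, output $v$.

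*The output lies in a shell.* For an integer $t$, we have $\sigma(t)\in\mathbb Z+\{-\kappa,0,\kappa\}$. Thus, for some $|k|\le n$,

$$Y^{(1)}\in\mathbb Z+k\kappa+c+\theta(\kappa)\sum_jb_j.$$

If $\operatorname{dist}(k\kappa+c,\mathbb Z)>\eta$, then $|Y^{(1)}|\ge\eta-n^2/P\ge\eta/2$. Otherwise $\theta(\kappa)=k$. Since $\kappa+\sum_jb_j\in P^{-1}\mathbb Z$, we then have $Y^{(1)}\in c+P^{-1}\mathbb Z$. In both cases $\|Y\|\ge\gamma$ for a constant $\gamma>0$.

Also $|t_j|\le2$, so $\|Y-U\|\le B$ and $\|\mathbf A(S)\|\le1$. Considering separately $\|U\|\ge2B$ and $\|U\|<2B$ gives

$$\|\mathbf A(S)\|\ge r:=\min\{1/3,\ \gamma/(3B)\}.$$

*Stability.* Add a point $z$ of type $j$, using the same $K$ before and after. The number $\kappa$ increases by $O(1/m)$. If $m_j+1\le\kappa$, then $\sigma(V_j)$ remains zero. Otherwise $V_j$ changes by at most $2/\ln(e+m_j)$, which tends to zero because $\kappa\to\infty$. Thus $U$ changes by $o(1)$, uniformly over datasets.

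For $i\ne j$, both $V_i$ and $b_i$ are unchanged, so $t_i$ changes by $o(1)$. The change in the output is therefore a multiple of $\nu_j$ plus $o(1)$. Since $\langle\nu_j,z\rangle=0$, the algorithm is uniform-LOO stable.

*Empirical risk.* Let $L=\sum_jL_j$. Uniformly over datasets, $V_j=(L_j+o(m))/\ln m$. Indeed, if $m_j\le m/\ln^2m$, both $V_j$ and $L_j/\ln m$ are $o(m/\ln m)$; otherwise $\ln(e+m_j)\sim\ln m$. Since $\kappa=O(\ln m)$, we obtain

$$Y=\frac{L+o(m)}{\ln m},\qquad\|U\|+B=\frac{\|L\|+o(m)}{\ln m}.$$

Fix $\varepsilon>0$. If $\|L\|\ge\varepsilon m$, the output is within $o(1)$ of the minimizer $-L/\|L\|$. If $\|L\|<\varepsilon m$, every hypothesis has excess empirical risk at most $2\varepsilon$. The algorithm is thus an always AERM. ∎

## 7 Conclusions and Open Questions

For analytic problems, a deterministic uniform-LOO stable always AERM exists exactly when the problem is convex-like. In that case a stable deterministic RERM achieves no regret. This gives, for deterministic algorithms on analytic problems, an equivalence between stability and online learnability of the kind Ross and Bagnell sought. The equivalence fails for general problems. Examples 6.1 and 6.2 show that uniform, uniform-LOO and online stability allow deterministic always AERMs on three strictly nested classes of problems.

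Several questions remain. Theorem 3 identifies the data spaces on which some non-convex hypothesis set has a stable learner, but it does not identify those sets, even for finite $\mathcal Z$. Theorem 2 does not cover piecewise analytic losses such as those of $k$-means or ReLU networks, where the loss near one data point need not determine it elsewhere. Finally, our proofs are asymptotic. It would be useful to know how unstable a deterministic PCA algorithm must be at a given dimension, sample size and accuracy.

## References

G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica and M. Sudan. Derandomization of auctions. *STOC*, 2005.

A. Bačkurs and M. Bavarian. On the sum of $L_1$ influences. *CCC*, 2014.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

S. Butler, M. Hajiaghayi, R. Kleinberg and T. Leighton. Hat guessing games. *SIAM Journal on Discrete Mathematics*, 2008.

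Z. Chase, S. Moran and A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.

I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel Journal of Mathematics*, 2007.

K. Fan. Minimax theorems. *PNAS*, 1953.

Y. Filmus, H. Hatami, N. Keller and N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics*, 2016.

V. Klee. Convexity of Chebyshev sets. *Mathematische Annalen*, 1961.

S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. *UAI*, 2002.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Ross and J. A. Bagnell. Stability conditions for online learnability. arXiv:1108.3154, 2011.

A. Saha, P. Jain and A. Tewari. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.

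S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability and stability in the general learning setting. *COLT*, 2009.

S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

M. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.
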